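\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short proofs for the optimization landscape of\\ over-parameterized shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soltanolkotabi, Javanmard and Lee proved two main results on training a network with one hidden layer. With quadratic activations and arbitrary data, every local minimum is global and every saddle is strict. With general smooth activations and a planted Gaussian model, gradient descent converges linearly near the planted weights. We give simpler, self-contained proofs of both at full strength. The first needs one eigenvector and a dimension count. The second rests on a lower bound for a random Jacobian, previously obtained from delicate centering estimates and deep theorems on sub-exponential random matrices. We center the Jacobian exactly by two orthogonal projections, and prove the required random matrix bound in half a page by rounding to the integer lattice. Only textbook facts about Gaussian vectors are assumed. The argument also gives a faster rate under weaker hypotheses.
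\end{abstract}

\section{Introduction}
\subsection{Motivation}
Local search often fits a neural network to its training data although the loss is far from convex. Soltanolkotabi, Javanmard and Lee \cite{SJL} gave one of the first rigorous explanations that allows the number of samples to be a constant fraction of the number of weights. Their paper has a global theorem for quadratic activations, a planted variant of it, and a local theorem for general activations.

We reprove all three. The global results already had elementary proofs, and there our saving is modest: the case analysis disappears. Nearly all the difficulty of \cite{SJL} lies in the local theorem. Its proof takes a long section and ten appendices, and imports two random matrix theorems of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPTrip,ALPTcov} and a Hanson--Wright inequality for dependent coordinates \cite{Ada}. The proof below takes about three pages and imports none of them.

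\subsection{Problem formulation and models}
The network has $d$ inputs, $k$ hidden units and an activation $\phi:\R\to\R$, applied to vectors entrywise. Its parameters are $\theta=(v,W)$, where $v\in\R^k$ and $W\in\R^{k\times d}$ has rows $w_1^T,\dots,w_k^T$. Given data $(x_i,y_i)\in\R^d\times\R$ for $1\le i\le n$, the residuals and the loss are
\[
r_i(\theta)=v^T\phi(Wx_i)-y_i,\qquad \cL(\theta)=\frac1{2n}\sum_{i=1}^n r_i(\theta)^2 .
\]
We write $\cL(W)$ when $v$ is held fixed. The labels are \emph{planted} by $\theta^*=(v^*,W^*)$ if $y_i=v^{*T}\phi(W^*x_i)$ for all $i$. The inputs are \emph{Gaussian} if they are i.i.d.\ $\mathcal N(0,I_d)$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $|\theta|^2=|v|^2+\|W\|_F^2$, and $D_v=\operatorname{diag}(v)$.

\section{Main results}
\subsection{Global landscape analysis with quadratic activations}
The first statement is \cite[Theorem 2.1]{SJL}.

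\begin{theorem}\label{thm:global}
Let $\phi(z)=z^2$, and fix $v$ with at least $d$ positive and at least $d$ negative entries. For arbitrary data, $\cL(W)$ has the following properties.
\begin{itemize}
\item Every local minimum is global.
\item At every saddle point the Hessian has a strictly negative eigenvalue.
\end{itemize}
If $n\le d(d+1)/2$, then for almost every $(x_1,\dots,x_n)$ and all labels, the minimum of $\cL$ is zero.
\end{theorem}

The last sentence contains the range $d\le n\le cd^2$ of \cite{SJL}, with $c=1/2$. For planted labels, output weights of one sign are enough.

\begin{theorem}\label{thm:planted}
Let $\phi(z)=z^2$, let the labels be planted with $v^*\ge0$, and fix $v$ with at least $d$ positive entries. Then, for all inputs, $\cL(W)$ has the two properties above and its minimum is zero.

Suppose also that the inputs are Gaussian, $n\ge64d$, $k>d$, and all entries of $v$ equal $\nu>0$. Let $S$ be the nuclear norm of $W^{*T}D_{v^*}W^*$. With probability at least $1-2e^{-d/2}-3/n$, for all $\epsilon_g,\epsilon_H\ge0$, every $W$ with $\|\nabla\cL(W)\|_F\le\epsilon_g$ and $\nabla^2\cL(W)\succeq-\epsilon_HI$ satisfies
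\[
\cL(W)\le\frac{\epsilon_g}{4\sqrt\nu}\max\Big(\sqrt{1+14S},\ \frac{4\epsilon_g}{\sqrt\nu}\Big)+\frac{\epsilon_H}{4\nu}S .
\]
\end{theorem}

This contains \cite[Theorem 2.2]{SJL}, whose second part asks for $n\gtrsim d\log d$. The case of negative weights follows by changing the signs of $v$, $v^*$ and the labels.

\subsection{Local convergence analysis with general activations}
In this part the inputs are Gaussian and the labels are planted. The activation is twice differentiable, and
\begin{equation}\label{eq:standing}
|\phi'|\le B,\qquad|\phi''|\le L,\qquad 0<v_{\min}\le|v_\ell^*|\le v_{\max},\qquad 0<w_{\min}\le|w^*_\ell|\le w_{\max}
\end{equation}
for all $\ell$. As in the proofs of \cite{SJL}, constants may depend on $\phi$ and on the bounds in \eqref{eq:standing}, and on nothing else. Both layers are trained by
\begin{equation}\label{eq:gd}
\theta_{\tau+1}=\theta_\tau-\alpha\nabla\cL(\theta_\tau).
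\end{equation}

\begin{theorem}\label{thm:local}
Suppose that $\phi$ is not affine. There are constants $\varepsilon,\rho,c,C>0$ such that, if
\begin{equation}\label{eq:size}
n\ge d\qquad\text{and}\qquad\sqrt n\,\|W^*\|^2\le\varepsilon k,
\end{equation}
then the following holds with probability at least $1-e^{-\sqrt n}$. For every $\theta_0$ with $|\theta_0-\theta^*|\le\rho\sqrt{kd}/n$, every $0<\alpha\le1/(Ck)$ and every $\tau\ge0$,
\[
\cL(\theta_\tau)\le\Big(1-c\,\alpha\frac{kd}{n}\Big)^\tau\cL(\theta_0).
\]
\end{theorem}

When $\|W^*\|^2$ is of order $k/d$, condition \eqref{eq:size} allows $n$ of order $d^2$, with no logarithmic loss. A comparison of parameters gives \cite[Theorem 2.5]{SJL}, which we state next. Here $\smin$ and $\smax$ are the extreme singular values of $W^*$.

\begin{corollary}\label{cor:SJL}
Suppose that $\E\phi''(sg)\ne0$ for all $s>0$, where $g\sim\mathcal N(0,1)$. There are constants $b,c_0,C_0,c,C>0$ such that, if $k\ge d$ and $d\le n\le c_0\smin^4d^2/\smax^8$, then the following holds with probability at least $1-n^{-1}-2ne^{-b\sqrt d}$. Whenever
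\[
\|W_0-W^*\|_F\le C_0\frac{\smin^3}{\smax}\frac{d^{2.5}}{n^{1.5}k},\qquad
\|v_0-v^*\|_\infty\le C_0\frac{\smin^3}{\smax}\frac{d^{2.5}}{n^{1.5}k^{1.5}},\qquad
0<\alpha\le\frac1{C(\smax^2+1)k},
\]
the iterates satisfy $\cL(\theta_\tau)\le(1-c\alpha d/n)^\tau\cL(\theta_0)$ for all $\tau\ge0$.
\end{corollary}

\begin{remark}\label{rem:b}
For any non-affine $\phi$, the corollary holds with $\smin$ replaced by $1$ and with no condition on $\E\phi''(sg)$. This gives \cite[Remark 2.6]{SJL} for non-affine activations such as the sigmoid and $\tanh$. For affine $\phi$ the Jacobian has rank at most $d+1$, and neither proof applies.
\end{remark}

Compared with the corollary, Theorem \ref{thm:local} gains a factor $k$ in the rate. It also needs no lower bound on $\smin$ and no assumption on the average slope or curvature of $\phi$.

\section{Related Work}
The proofs of the quadratic landscape theorem in \cite{SJL}, and of its regularized version by Du and Lee \cite{DL}, separate full-rank from rank-deficient weights. The deficient case is handled by a rank-one perturbation, a device from low-rank semidefinite optimization \cite{BM,JBAS}. We use the same perturbation. Choosing its direction first, as an eigenvector, makes the rank deficiency automatic.

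For the local theorem, \cite{SJL} centers the Jacobian by subtracting a mean, estimating the error with \cite{ALPTcov}, whitening, and deleting rows. It then applies \cite{Ada} and \cite{ALPTrip}. The closest later work we know is by Bombari, Amani and Mondelli \cite{BAM}, who treat deep networks with random weights, up to logarithmic factors. They replace whitening by three approximate centering steps, and again apply \cite{Ada} and \cite{ALPTrip}. Montanari and Zhong \cite{MZ} use spherical harmonics, also with random weights and logarithmic factors. Our first projection is implicit in the completion of the square in \cite[Appendix B]{SJL}; see also \cite{NMM,BAM}. In those papers the resulting lower bound is split into a main term and an error. We keep the projected matrix whole, so there is no error to estimate.

The estimate in Lemma \ref{lem:gram} is essentially due to Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT,ALPTrip}. So are the ideas of sorting coordinates by size and of bounding the off-diagonal part in terms of the norm of the matrix. Their argument uses decoupling and chaining over nets of sparse vectors, and the later treatment \cite{Zhi} keeps that step. Our proof instead starts from the observation of Bilu and Linial \cite[Lemma 3.3]{BL} that unbiased rounding preserves a quadratic form with zero diagonal. They round to powers of two; for lattice rounding in random matrix theory see Livshyts \cite{Liv}. What we have not seen elsewhere is the combination of integer rounding with a union bound weighted by $e^{-\|q\|_1}$, whose costs over all level sets add up exactly to $|q|^2$.

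Finally, Lemma \ref{lem:descent} is a variant of a theorem of Oymak and Soltanolkotabi \cite[Theorem 2.1]{OS}. We prove it with their potential function.

\section{Preliminaries and notations}
\subsection{Notations}
Let $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and $\smin(A)=\min_{|a|=1}|Aa|$. Matrices carry the Frobenius inner product, and a matrix used as a column of another matrix is read as a vector. For a random variable $Y$, let $\|Y\|_{\psi_1}=\inf\{t>0:\E e^{|Y|/t}\le2\}$. Then $\mathbb P(|Y|>t)\le2e^{-t/\|Y\|_{\psi_1}}$. Expanding the exponential shows that $\|Y\|_{L^p}\le Kp$ for all $p\ge2$ implies $\|Y\|_{\psi_1}\le CK$. The positive constants $c,C$ need not be the same at each occurrence.

\subsection{Derivative calculations}
Let $J(\theta)$ be the matrix whose $i$th column is
\begin{equation}\label{eq:J}
\nabla r_i(\theta)=\big(\phi(Wx_i),\ D_v\phi'(Wx_i)x_i^T\big).
\end{equation}
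Then $\nabla\cL(\theta)=\frac1nJ(\theta)r(\theta)$.

For $\phi(z)=z^2$ and fixed $v$, put $M=W^TD_vW$ and $G=\frac1n\sum_ir_ix_ix_i^T$. Since $r_i=x_i^TMx_i-y_i$, any other weights $W'$, with $M'=W'^TD_vW'$, satisfy
\begin{equation}\label{eq:expand}
\cL(W')=\cL(W)+\ip G{M'-M}+\frac1{2n}\sum_i\big(x_i^T(M'-M)x_i\big)^2 .
\end{equation}
In particular $\nabla\cL(W)=2D_vWG$. If $W^TD_va=0$, then $W'=W+tab^T$ gives $M'-M=t^2(a^TD_va)bb^T$, and so
\begin{equation}\label{eq:rankone}
\cL(W+tab^T)=\cL(W)+t^2(a^TD_va)(b^TGb)+O(t^4).
\end{equation}

\subsection{Useful probabilistic facts}
We use three classical facts about $x\sim\mathcal N(0,I_d)$ and Gaussian inputs.
\begin{itemize}
\item[(G1)] If $f$ is $K$-Lipschitz, then $\Var f(x)\le K^2$ and $\mathbb P(|f(x)-\E f(x)|>t)\le2e^{-t^2/(2K^2)}$ \cite{Led}.
\item[(G2)] With probability at least $1-2e^{-t^2/2}$, both $\smin(X^T)\ge\sqrt n-\sqrt d-t$ and $\|X\|\le\sqrt n+\sqrt d+t$ \cite[Corollary 5.35]{Ver}.
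\item[(G3)] If $f$ is differentiable and $|\nabla f|$ grows at most polynomially, then for $p\ge2$,
\[
\|f(x)-\E f(x)\|_{L^p}\le C\sqrt p\,\big\||\nabla f(x)|\big\|_{L^p}.
\]
This is due to Maurey and Pisier \cite{Pis}. Their short proof is recalled in Appendix \ref{app:MP}.
\end{itemize}

\section{Proof of global landscape results}
\subsection{Proof of Theorem \ref{thm:global}}
Let $W$ be a critical point. If $G=0$, then $W$ is a global minimum by \eqref{eq:expand}. Otherwise $Gb=\lambda b$ for some unit vector $b$ and some $\lambda\ne0$. From $D_vWG=0$ we get $D_vWb=0$, so all the vectors $v_\ell w_\ell$ lie in the hyperplane $b^\perp$. At least $d$ indices satisfy $\lambda v_\ell<0$, and the corresponding vectors are therefore linearly dependent. Thus some $a\ne0$ supported on these indices has $W^TD_va=0$. The coefficient of $t^2$ in \eqref{eq:rankone} is $\sum_\ell\lambda v_\ell a_\ell^2<0$. Every critical point is therefore a global minimum or has a direction of strictly negative curvature, which proves both properties.

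For $n\le d(d+1)/2$, the matrices $x_ix_i^T$ are linearly independent for almost all inputs. Indeed, some symmetric $A\ne0$ is orthogonal to the first $i-1$ of them, and $x_i^TAx_i\ne0$ for almost every $x_i$. Hence some symmetric matrix $M^*$ satisfies $x_i^TM^*x_i=y_i$ for all $i$. Diagonalize it as $M^*=\sum_{j=1}^d\lambda_jb_jb_j^T$. Give each nonzero $\lambda_j$ its own unit $\ell$ with $v_\ell$ of the same sign, set $w_\ell=\sqrt{\lambda_j/v_\ell}\,b_j$, and set the other rows to zero. Then $M=M^*$ and $\cL(W)=0$. \qed

\subsection{Proof of Theorem \ref{thm:planted}}
Now $M^*=W^{*T}D_{v^*}W^*\succeq0$ fits the data, so the construction just given attains zero loss. For every $W$,
\begin{equation}\label{eq:planted}
2\cL(W)=\ip GM-\ip G{M^*},\qquad\ip GM=\tfrac12\ip{\nabla\cL(W)}W .
\end{equation}
At a critical point with positive loss we get $\ip G{M^*}<0$. So $G$ has an eigenvalue $\lambda<0$, and the eigenvector argument above applies. This proves the first part.

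For the second part, note that $S=\tr M^*$ and that each $y_i$ is a combination of squared standard Gaussians with nonnegative weights summing to $S$. By Minkowski's inequality, $\E y_i^2\le3S^2$ and $\E y_i^4\le105S^4$. Chebyshev's inequality and (G2) with $t=\sqrt d$ show that, with the stated probability,
\[
\tfrac1n\textstyle\sum_iy_i^2\le9S^2\qquad\text{and}\qquad\tfrac1nXX^T\succeq\tfrac12I .
\]
Put $s=\tr M=\nu\|W\|_F^2$ and $\delta=\epsilon_g/\sqrt\nu$. Let $m$ be the root mean square of the numbers $x_i^TMx_i$. It is at least their mean, so $m\ge s/2$. By \eqref{eq:planted} and Cauchy--Schwarz,
\[
m(m-3S)\le\ip GM\le\delta\sqrt s/2 .
\]
If $s>1+14S$, the left side is at least $s^2/7$, whence $\sqrt s\le s^{3/2}\le4\delta$. In all cases, then, $\sqrt s\le\max(\sqrt{1+14S},4\delta)$. Since $k>d$, some unit vector $a$ has $W^Ta=0$, and \eqref{eq:rankone} gives $2\nu G\succeq-\epsilon_HI$. Now \eqref{eq:planted} yields $2\cL(W)\le\delta\sqrt s/2+\epsilon_HS/(2\nu)$, as required. \qed

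\section{Proof of local convergence results}
\subsection{Key lemmas on the spectrum of the Jacobian matrix}
The substance of Theorem \ref{thm:local} is the following bound at the planted weights.

\begin{proposition}\label{prop:J}
Assume that $\phi$ is not affine and that \eqref{eq:standing} and \eqref{eq:size} hold, with $\varepsilon$ small enough. With probability at least $1-e^{-\sqrt n}$,
\[
\smin(J(\theta^*))\ge c\sqrt{kd},\qquad\|X\|\le3\sqrt n,\qquad\max_i|x_i|\le2\sqrt d .
\]
\end{proposition}

We derive it from the near-orthogonality of independent sub-exponential vectors.

\begin{lemma}\label{lem:gram}
Let $U$ have independent columns $u_1,\dots,u_n$, with $\|\ip{u_i}a\|_{\psi_1}\le\psi$ for all $i$ and all unit vectors $a$. Let $H$ be $U^TU$ with its diagonal set to zero. With probability at least $1-\frac12e^{-\sqrt n}$,
\[
\|H\|\le56\,\psi\sqrt n\,\|U\| .
\]
\end{lemma}

\begin{proof}
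Scale so that $\psi=1$. Given $q\in\Z^n$, order the indices by decreasing $|q_i|$, breaking ties by index. Define
\[
s_i(q)=\sum_{j\text{ before }i}q_ju_j,\qquad
\xi_i(q)=\frac{|\ip{u_i}{s_i(q)}|}{|s_i(q)|},\qquad
T(q)=\sum_{i:\,q_i\ne0}\xi_i(q),
\]
with $0/0=0$. For fixed $q$, revealing the columns in this order gives $\E e^{T(q)}\le2^{\#\{i:\,q_i\ne0\}}$.

\emph{A weighted union bound.} For an integer $m\ge1$, let $Q_m$ be the set of integer vectors whose nonzero entries have modulus at least $m$. Put $\delta_m=4\sum_{h\ge m}e^{-h}$, so that $\sum_m\delta_m=4e/(e-1)^2<4$. Summing one coordinate at a time,
\[
\E\sum_{q\in Q_m}e^{T(q)-\|q\|_1}\le(1+\delta_m)^n\le e^{n\delta_m}.
\]
By Markov's inequality, outside an event of probability at most $2\sqrt n\,e^{-3\sqrt n}\le\frac12e^{-\sqrt n}$,
\begin{equation}\label{eq:levels}
T(q)\le\|q\|_1+n\delta_m+3\sqrt n\qquad\text{for all }1\le m\le2\sqrt n\text{ and all }q\in Q_m .
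\end{equation}
Fix a matrix $U$ for which this holds.

\emph{Rounding.} Choose $a$ with $|a|=\sqrt n$ and $|a^THa|=n\|H\|$. Round its coordinates independently to neighboring integers, without bias. The result $q$ always has $|q|\le2\sqrt n$. Since $H$ has zero diagonal, $q^THq$ has mean $a^THa$. Hence some outcome $q$ satisfies
\begin{equation}\label{eq:round}
n\|H\|\le|q^THq|=2\Big|\sum_iq_i\ip{u_i}{s_i(q)}\Big|\le4\sqrt n\,\|U\|\sum_i|q_i|\,\xi_i(q),
\end{equation}
where we used $|s_i(q)|\le\|U\||q|$.

\emph{Summing over level sets.} Let $q^{(m)}\in Q_m$ be $q$ with its entries of modulus less than $m$ set to zero. The surviving indices form an initial segment of the order, so their $\xi_i$ do not change. Index $i$ survives for exactly $|q_i|$ values of $m$. Thus $\sum_m\|q^{(m)}\|_1=|q|^2$, and \eqref{eq:levels} gives
\[
\sum_i|q_i|\,\xi_i(q)=\sum_{1\le m\le2\sqrt n}T(q^{(m)})\le|q|^2+4n+6n\le14n .
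\]
Substituting in \eqref{eq:round} proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:J}}
We project the columns of the Jacobian so that they are centered, bound their tails and lengths, and apply Lemma \ref{lem:gram}. In this proof $c$ and $C$ do not depend on $\varepsilon\le1$.

The map $h(x)=\phi'(W^*x)$ is Lipschitz with constant $K=L\|W^*\|$. From \eqref{eq:size} and $kw_{\min}^2\le\|W^*\|_F^2\le d\|W^*\|^2$ we obtain
\begin{equation}\label{eq:large}
\min\Big\{\frac k{K^2},\ d,\ \frac{\sqrt{kd}}K\Big\}\ge\frac{c\sqrt n}\varepsilon ,
\end{equation}
because the third quantity is the geometric mean of the first two. In particular, all three are large when $\varepsilon$ is small.

\subsubsection{Projecting}
Let $P$ be the orthogonal projection of $\R^k$ onto $\mu^\perp$, where $\mu=\E h(x)$. Then $z(x)=Ph(x)$ is centered and $K$-Lipschitz, and $|z(x)|\le B\sqrt k$. Let $\Pi$ be the orthogonal projection of $\R^{k\times d}$ onto $N^\perp$, where $N=\E z(x)x^T$. (If a mean is zero, its projection is the identity.) Let $U$ have the independent centered columns
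\[
u_i=\Pi\big(z(x_i)x_i^T\big).
\]
Projections do not increase length. So, by \eqref{eq:J}, every $a\in\R^n$ satisfies
\begin{equation}\label{eq:JU}
|J(\theta^*)a|\ge v_{\min}\Big\|\sum_ia_ih(x_i)x_i^T\Big\|_F\ge v_{\min}|Ua| .
\end{equation}

\subsubsection{Bounding the tails}
For $A\in\R^{k\times d}$ with $\|A\|_F\le1$, let $f_A(x)=z(x)^TAx$. Then $|\nabla f_A|\le|A^Tz|+K|Ax|$. If $a_j$ is the $j$th column of $A$, then $\ip{a_j}z$ is centered and $K|a_j|$-Lipschitz. The triangle inequality in $L^{p/2}$ and (G3) give, for $p\ge2$,
\[
\big\||A^Tz|\big\|_{L^p}^2\le\sum_j\|\ip{a_j}z\|_{L^p}^2\le CpK^2 .
\]
In the same way, $\||Ax|\|_{L^p}^2\le Cp$. A second use of (G3) gives $\|f_A-\E f_A\|_{L^p}\le CKp$, and hence
\begin{equation}\label{eq:psi}
\|f_A-\E f_A\|_{\psi_1}\le CK .
\end{equation}
Now $\ip{u_i}A=f_{\Pi A}(x_i)$ has mean $\ip N{\Pi A}=0$. So Lemma \ref{lem:gram} applies to $U$ with $\psi=CK$.

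\subsubsection{Bounding the lengths}
For $g\sim\mathcal N(0,1)$, the function $s\mapsto\Var\phi'(sg)$ is continuous. It is positive for $s>0$ because $\phi'$ is continuous and not constant. Let $\kappa>0$ be its minimum on $[w_{\min},w_{\max}]$, so that $\E|h-\mu|^2\ge\kappa k$. The projection $P$ removes at most one direction, in which $h$ has variance at most $K^2$. Also $\Var|z|\le K^2$. Therefore
\[
(\E|z|)^2\ge\kappa k-2K^2\ge\kappa k/4 .
\]
Similarly, $\sqrt{d-1}\le\E|x|\le\sqrt d$. By (G1) and \eqref{eq:large}, outside an event of probability $Ce^{-c\sqrt n/\varepsilon}$,
\[
|z|\ge\tfrac14\sqrt{\kappa k},\qquad\tfrac12\sqrt d\le|x|\le2\sqrt d,\qquad\text{and so}\qquad\|zx^T\|_F\ge\tfrac18\sqrt{\kappa kd}.
\]

If $N\ne0$, the component of $zx^T$ removed by $\Pi$ has length $|f_A(x)|$, where $A=N/\|N\|_F$. The coordinates of $x$ are orthonormal in $L^2$, so Bessel's inequality gives
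\[
0\le\E f_A=\|N\|_F\le(\E|z|^2)^{1/2}\le B\sqrt k\le\tfrac1{32}\sqrt{\kappa kd},
\]
the last step because $d$ is large. By \eqref{eq:psi} and \eqref{eq:large}, $|f_A(x)|\le\frac1{16}\sqrt{\kappa kd}$ outside an event of probability $2e^{-c\sqrt n/\varepsilon}$.

Take a union bound over the $n$ inputs, and use (G2) with $t=\sqrt d$. We find that
\begin{equation}\label{eq:lengths}
\tfrac1{16}\sqrt{\kappa kd}\le|u_i|\le2B\sqrt{kd}\quad\text{and}\quad|x_i|\le2\sqrt d\quad\text{for all }i,\qquad\|X\|\le3\sqrt n,
\end{equation}
outside an event of probability $Cne^{-c\sqrt n/\varepsilon}$. For small $\varepsilon$ this is at most $\frac12e^{-\sqrt n}$ for every $n\ge1$.

\subsubsection{Bounding the minimum singular value}
With probability at least $1-e^{-\sqrt n}$, both \eqref{eq:lengths} and the conclusion of Lemma \ref{lem:gram} hold. By \eqref{eq:large}, the latter gives $\|H\|\le C\varepsilon\sqrt{kd}\,\|U\|$. Since $\|U\|^2\le4B^2kd+\|H\|$, it follows that $\|U\|\le C\sqrt{kd}$. Hence
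\[
\smin(U)^2\ge\min_i|u_i|^2-\|H\|\ge\Big(\frac\kappa{256}-C\varepsilon\Big)kd .
\]
For small $\varepsilon$, this and \eqref{eq:JU} prove the proposition. \qed

\subsection{Proof of Theorem \ref{thm:local}}
The rest of the argument is deterministic. The next lemma is proved in Appendix \ref{app:descent}.

\begin{lemma}\label{lem:descent}
Suppose that, for all $\theta,\theta'$ in the closed ball of radius $R$ about $\theta^*$,
\[
\smin(J(\theta))\ge\sigma>0,\qquad\|J(\theta)\|\le\Lambda,\qquad\|J(\theta)-J(\theta')\|\le\sigma/4 .
\]
If $0<\alpha\le n/(2\Lambda^2)$ and $|\theta_0-\theta^*|+2|r(\theta_0)|/\sigma\le R$, then the iterates \eqref{eq:gd} satisfy $\cL(\theta_\tau)\le(1-\alpha\sigma^2/n)^\tau\cL(\theta_0)$.
\end{lemma}

Work on the event of Proposition \ref{prop:J}, and write its first conclusion as $\smin(J(\theta^*))\ge2\sigma$ with $\sigma=c\sqrt{kd}$.

The $v$-block of $J(\theta^*)$ has norm at most $\|\phi(W^*X)\|_F\le|\phi(0)|\sqrt{kn}+B\|W^*\|_F\|X\|$. The block of each $w_\ell$ is $X$ times a diagonal matrix with entries bounded by $v_{\max}B$. Summing the squared norms of the blocks gives $\|J(\theta^*)\|\le C\sqrt{kn}$.

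Next put $\Delta=W-W^*$. By \eqref{eq:J}, the $i$th column of $J(\theta)-J(\theta^*)$ has length at most
\[
B|\Delta x_i|+\big(B|v-v^*|+v_{\max}L|\Delta x_i|\big)|x_i| .
\]
Since $|x_i|\le2\sqrt d$ and $\sum_i|\Delta x_i|^2\le9n\|\Delta\|_F^2$, there is a constant $C_1$ with
\[
\|J(\theta)-J(\theta^*)\|_F\le C_1\sqrt{nd}\,|\theta-\theta^*| .
\]

The three Jacobian conditions of Lemma \ref{lem:descent} therefore hold with $R=\sigma/(8C_1\sqrt{nd})$ and $\Lambda=C\sqrt{kn}$. As $r(\theta^*)=0$, we have $|r(\theta)|\le\Lambda|\theta-\theta^*|$ on the ball. So the condition on $\theta_0$ holds if $|\theta_0-\theta^*|\le\sigma R/(3\Lambda)$, and this radius is a constant multiple of $\sqrt{kd}/n$. The step size condition reads $\alpha\le1/(Ck)$. The contraction factor is $1-\alpha\sigma^2/n=1-c\alpha kd/n$, which lies in $[\frac12,1)$. \qed

\subsection{Proof of Corollary \ref{cor:SJL} and Remark \ref{rem:b}}
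The assumption on $\phi''$ implies that $\phi$ is not affine. Since $\smin\le\smax$ and $d\le k$, the bound on $n$ gives $\sqrt n\,\smax^2\le\sqrt{c_0}\,k$. This is \eqref{eq:size} if $c_0\le\varepsilon^2$. Next, $d\smin^2\le\|W^*\|_F^2\le kw_{\max}^2$, so
\[
|\theta_0-\theta^*|\le\|W_0-W^*\|_F+\sqrt k\,\|v_0-v^*\|_\infty
\le2C_0w_{\max}^2\Big(\frac dn\Big)^{3/2}\le2C_0w_{\max}^2\frac{\sqrt{kd}}n .
\]
Thus Theorem \ref{thm:local} applies for small $C_0$. Its range of step sizes and its rate are at least as good as those claimed, and $e^{-\sqrt n}\le1/n$.

If $\smin$ is replaced by $1$, use $\smax\ge w_{\min}$ instead. The two bounds become $\sqrt n\,\smax^2\le\sqrt{c_0}\,k/w_{\min}^2$ and $|\theta_0-\theta^*|\le2C_0\sqrt{kd}/(w_{\min}n)$, and we conclude in the same way. \qed

\appendix
\section{Proof of (G3)}\label{app:MP}
Let $x'$ be an independent copy of $x$, and put $x_t=x\sin t+x'\cos t$. For each $t$, the pair $(x_t,\dot x_t)$ has the law of $(x,x')$. Also $f(x)-f(x')=\int_0^{\pi/2}\ip{\nabla f(x_t)}{\dot x_t}\,dt$. By the inequalities of Jensen and Minkowski,
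\[
\|f(x)-\E f(x)\|_{L^p}\le\frac\pi2\|\ip{\nabla f(x)}{x'}\|_{L^p}=\frac\pi2\|g\|_{L^p}\big\||\nabla f(x)|\big\|_{L^p},
\]
where $g\sim\mathcal N(0,1)$. Finally, $\|g\|_{L^p}\le C\sqrt p$. \qed

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
Put $\eta=\alpha/n$ and $V(\theta)=|\theta-\theta^*|+2|r(\theta)|/\sigma$. Suppose $V(\theta)\le R$. Write $r=r(\theta)$ and $g=J(\theta)r$, so that the next iterate is $\theta_+=\theta-\eta g$ and $\sigma|r|\le|g|\le\Lambda|r|$.

Since $\eta|g|\le|r|/(2\Lambda)\le|r|/\sigma$, the segment from $\theta$ to $\theta_+$ lies in the ball. Let $\bar J$ be the average of $J$ over this segment. Then $r(\theta_+)=r-\eta\bar J^Tg$ and $|\bar Jr-g|\le\sigma|r|/4\le|g|/4$. Hence
\[
|r(\theta_+)|^2=|r|^2-2\eta\ip{\bar Jr}g+\eta^2|\bar J^Tg|^2
\le|r|^2-\tfrac32\eta|g|^2+\tfrac12\eta|g|^2=|r|^2-\eta|g|^2 .
\]
The right side is at most $(1-\eta\sigma^2)|r|^2$, which is the claimed contraction. It is also at most $|r|^2-\eta\sigma|g||r|\le(|r|-\eta\sigma|g|/2)^2$, and the expression in parentheses is nonnegative. Thus $2|r|/\sigma$ falls by at least the length $\eta|g|$ of the step, and $V(\theta_+)\le V(\theta)\le R$. The lemma follows by induction. \qed

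\end{document}
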